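\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ph}{\widehat{\mathcal{P}}}
\newcommand{\sh}{\widehat s}
\newcommand{\ps}{{\pi^\star}}
\newcommand{\pit}{{\pi^{(t)}}}
\newcommand{\Ah}{\widehat A^{\pit}}
\newcommand{\eo}{\varepsilon_{\mathsf{opt}}}
\newcommand{\es}{\varepsilon_{\mathsf{stat}}}
\newcommand{\ep}{\varepsilon_{\mathcal{P}}}

\title{Simplifying the Guarantee for Markovian LLM Post-Training\\ by Telescoping along Estimated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model trained by reinforcement learning can condition on an estimated Markov state in place of its action history. Yuan and Xie (2026) bound the suboptimality of such a learner by its optimization error, a statistical error governed by coverage of the true states, and a bias $2H^3\ep$. Here $H$ is the horizon and $\ep$ is the error rate of the transition model.

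We derive this bound from one telescoping identity, a union bound, and the Cauchy--Schwarz inequality. When the model uses new randomness at each call, the same identity lowers the bias to $4H^2\ep$, which is the optimal order. Our hypotheses are those that the original proof uses. One of them is left unstated there, and we show that the bound is false if it is dropped. We also give a short proof that replaces it by boundedness of the advantage estimates.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) for large language models (LLMs) usually takes the whole action history as the state. Its guarantees then depend on how well the learner covers the histories of a good policy, and poor coverage can make exploration prohibitively expensive \citep{foster}. \citet{yx} propose to give the policy a Markov state predicted by a transition model. Their main theoretical result, Proposition~2 of their paper, says that it then suffices to cover the true states, at an additive cost of $2H^3\ep$.

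Their proof works along the true trajectory, although its hypotheses concern the estimated one, and so it has to pass between the two at every step. We telescope along the estimated trajectory from the start. This gives three results.
\begin{itemize}
\item \textbf{A Shorter Proof:} One identity replaces both the performance difference lemma and the stepwise comparison of true and estimated advantages. We recover the bound with the same constants, and the guarantee for action histories is a special case.
\item \textbf{Optimal Horizon Dependence:} The identity charges each model mistake $O(H)$ in total. For a model sampled afresh at each call, the bias falls to $4H^2\ep$.
\item \textbf{The Scope of the Guarantee:} The original proof equates two conditional expectations taken under different policies. We list this equality as Assumption~\ref{a:cond}. For random models, the printed statement without it is false, so we do not claim that version. Bounded advantage estimates can be assumed in its place.
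\end{itemize}
The complete proof of the main bound occupies Appendices~\ref{s:main} and~\ref{s:lemma} and invokes no result from RL theory. Appendix~\ref{s:related} credits the ideas behind it.

\section{Preliminaries}

\subsection{Deterministic Environments and Value Functions}

The environment has horizon $H$, discrete state and action spaces, initial distribution $\rho$, rewards $r(s,a)\in[0,1]$, and a deterministic transition function $\Pc$. Each state carries its step index. For a policy $\pi$, let $V^\pi(s)$ be the expected remaining reward from $s$ in this environment, with $V^\pi=0$ after step $H$. The advantage function satisfies
\begin{equation}\label{e:adv}
A^\pi(s,a)=r(s,a)+V^\pi(\Pc(s,a))-V^\pi(s),
\qquad \E_{a\sim\pi(\cdot\mid s)}[A^\pi(s,a)]=0 .
\end{equation}
We write $\ps$ for an optimal policy. The proofs work for any comparator.

\subsection{Two Learning Paradigms}

In \emph{action-sequence-based learning}, the policy draws $a_h\sim\pi(\cdot\mid s_1,a_{1:h-1})$. In \emph{approximate Markovian learning}, it uses a transition model $\Ph$, and a rollout is generated by
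\[
\sh_1=s_1\sim\rho,\qquad a_h\sim\pi(\cdot\mid\sh_h),\qquad
s_{h+1}=\Pc(s_h,a_h),\qquad \sh_{h+1}=\Ph(\sh_h,a_h).
\]
The model may be a random function, independent of $s_1$ and of the randomness used to sample actions. Its entries may be arbitrarily correlated. We call it \emph{fresh} if they are independent, as when each prediction is sampled anew from a language model.

In either paradigm, $\E_\pi$ is expectation over a rollout and $J(\pi)=\E_\pi[\sum_h r(s_h,a_h)]$. We write $d_h^\pi(s,a)$ for the law of the true pair $(s_h,a_h)$, and $d_h^\pi(s_1,a_{1:h})$ for the law of the history. Our results also hold if $\ps$, the learner, or both draw actions from $s_h$ while the model runs alongside; see the end of Appendix~\ref{s:lemma}.

\section{Following the Estimated Trajectory}

\subsection{Limits of the Existing Argument}

\citet[Appendix~B]{yx} prove the performance difference lemma by induction, apply it to the true states, and split the result into three terms. One term compares $A^\pi(s_h,a_h)$ with $A^\pi(\sh_h,a_h)$ separately for each $h$. An early model mistake is therefore charged up to $2H$ at every later step. Summing first avoids this loss. Wherever the model is right, consecutive value terms in \eqref{e:adv} cancel, even if $\sh_h$ has already separated from $s_h$.

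Another term moves the estimation error from $\ps$ to the learner by conditioning on $(s_h,a_h)$, then applying the Cauchy--Schwarz and Jensen inequalities. This step uses a single conditional expectation for both policies. The following example shows that doing so is an assumption.

\subsection{A Didactic Example}\label{s:example}

Take states $c_1,\dots,c_H$ and $z_2,\dots,z_H$, initial state $c_1$, actions $\{0,1\}$, and reward $r(s,a)=a$. The transitions are
\[
\Pc(c_h,a)=c_{h+1},\qquad \Pc(z_h,1)=z_{h+1},\qquad \Pc(z_h,0)=c_{h+1}.
\]
The model is exact except at $c_1$, where it outputs $z_2$ with probability $\ep$. Thus the true state is always $c_h$, while the estimate occasionally enters a combination lock.

Condition on $(s_H,a_H)=(c_H,1)$. The event $\sh_H=z_H$ has probability $\ep$ under the optimal policy, which always plays $1$. Under the uniform policy it has probability $2^{2-H}\ep$. An estimated state can thus retain history that the true state has forgotten. Appendix~\ref{s:counter} turns this example into a counterexample.

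\section{Theoretical Analysis}

Fix policies $\pi^{(1)},\dots,\pi^{(T)}$ and advantage estimates $\Ah$, and put $\Delta_t=A^{\pit}-\Ah$. Let $x_h=(s_1,a_{1:h-1})$ in the first paradigm and $x_h=\sh_h$ in the second. All error parameters are nonnegative. A coverage coefficient is infinite, and its bound vacuous, if $\ps$ gives positive mass to a point that some $\pit$ never visits. Assumptions~\ref{a:opt}--\ref{a:model} are the stated hypotheses of \citet{yx}.

\begin{assumption}[Optimization error]\label{a:opt}
$\frac1T\sum_{t=1}^T\sum_{h=1}^H\E_\ps[\Ah(x_h,a_h)]\le H\eo$.
\end{assumption}

\begin{assumption}[Estimation error]\label{a:stat}
$\E_\pit[\Delta_t(x_h,a_h)^2]\le\es^2$ for all $t,h$.
\end{assumption}

\begin{proposition}[Guarantee for action sequences]\label{p:seq}
Under Assumptions~\ref{a:opt} and~\ref{a:stat}, action-sequence-based learning satisfies
\[
J(\ps)-\max_tJ(\pit)\le H\eo+H\sqrt{C_{\mathsf{seq}}}\,\es,
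\qquad
C_{\mathsf{seq}}=\max_{t,h}\E_\pit\Bigg[\bigg(\frac{d_h^\ps(s_1,a_{1:h})}{d_h^\pit(s_1,a_{1:h})}\bigg)^{2}\Bigg].
\]
\end{proposition}

The Markovian guarantee uses two more hypotheses. The second is the equality that \citet[Appendix~B.3]{yx} use, without stating it, to bound their term (II).

\begin{assumption}[Model accuracy]\label{a:model}
$\Pr[\Ph(s,a)\ne\Pc(s,a)]\le\ep$ for all $s,a$.
\end{assumption}

\begin{assumption}[Common conditional error]\label{a:cond}
For all $t,h$, at every true pair visited by both policies,
\[
\E_\ps[\Delta_t(\sh_h,a_h)\mid s_h,a_h]=\E_\pit[\Delta_t(\sh_h,a_h)\mid s_h,a_h].
\]
\end{assumption}

\begin{proposition}[Guarantee for estimated Markov states]\label{p:main}
Under Assumptions~\ref{a:opt}--\ref{a:cond}, approximate Markovian learning satisfies
\begin{equation}\label{e:main}
J(\ps)-\max_tJ(\pit)\le H\eo+H\sqrt C\,\es+2H^3\ep,
\qquad
C=\max_{t,h}\E_\pit\Bigg[\bigg(\frac{d_h^\ps(s_h,a_h)}{d_h^\pit(s_h,a_h)}\bigg)^{2}\Bigg].
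\end{equation}
For a fresh model, $2H^3\ep$ may be replaced by $4H^2\ep$.
\end{proposition}

Both propositions are proved in Appendix~\ref{s:proofs}, and Appendix~\ref{s:tight} shows that the order $H^2\ep$ is optimal.

If $\Ph$ is read as a nonrandom function, Assumption~\ref{a:cond} can be omitted. In that case either $\ep<1$, so the model is exact and the assumption is automatic, or $\ep\ge1$ and \eqref{e:main} is trivial.

For random models, it can be exchanged for a condition that is easy to enforce. Let $\overline C$ be the coefficient $C$ computed with an exact model. This is the coverage coefficient of the true environment, and it is what the definition of a trajectory in \citet[Section~2.1]{yx} gives when applied literally.

\begin{proposition}[Guarantee for bounded estimates]\label{p:bdd}
Suppose Assumptions~\ref{a:opt}--\ref{a:model} hold and $\Ah\ge-B$ for all $t$, where $B\ge0$. Then approximate Markovian learning satisfies
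\[
J(\ps)-\max_tJ(\pit)\le H\eo+H\sqrt{\overline C}\,\es+(B+1)H(H-1)\ep .
\]
For $B\le2H$, the last term is at most $2H^3\ep$.
\end{proposition}

The proof is in Appendix~\ref{s:bdd}. True advantages lie in $[-H,H]$, so truncating estimates to this interval cannot increase their error. An algorithm that optimizes truncated estimates meets the condition with $B=H$.

\section{Conclusion}

Telescoping along estimated states gives the guarantee for Markovian post-training in a few lines, with optimal horizon dependence for fresh models. It also isolates the one delicate step, the change of measure. Coverage of true states controls errors on estimated states when the two policies share a conditional error, or when the estimates are bounded.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Related Work}\label{s:related}

\paragraph{Markov States in Post-Training.}
The setting, Proposition~\ref{p:seq}, and the bound \eqref{e:main} are due to \citet{yx}, whose proof is the only earlier one we know. We keep their union bound and their choice of importance weight. Combining a performance difference identity with a Cauchy--Schwarz change of measure is standard \citep{xj,aklm}. Our example places the combination lock, which Yuan and Xie use to illustrate the benefit of Markov states, inside the model's errors.

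\paragraph{Telescoping Identities.}
The cancellation of value terms underlies reward shaping \citep{ng} and the performance difference lemma \citep{kl}. \citet{pan} use its pathwise form, in which the return of a deterministic environment equals the initial value plus the sum of advantages. The closest relative of Lemma~\ref{l:tel} is the model-based decomposition of \citet[Lemma~4.1]{vemula}, which evaluates model values along true trajectories. We evaluate true values along model trajectories, because Assumptions~\ref{a:opt} and~\ref{a:stat} control those quantities.

\paragraph{Simulation Lemmas.}
Quadratic horizon dependence for model error goes back to the simulation lemma of \citet{ks}. \citet{lp} obtain its tight form by tracking the probability mass shared by two processes. The proof of Proposition~\ref{p:bdd} uses that idea.

\section{Analysis of Markovian Learning}\label{s:proofs}

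\subsection{Proof of Propositions~\ref{p:seq} and~\ref{p:main}}\label{s:main}

Both results follow from one lemma.

\begin{lemma}[Telescoping along estimated states]\label{l:tel}
Under Assumption~\ref{a:model}, every policy $\pi$ satisfies
\[
J(\ps)-J(\pi)\le\sum_{h=1}^H\E_\ps[A^\pi(\sh_h,a_h)]+b
\]
with $b=2H^3\ep$. For a fresh model, this also holds with $b=4H^2\ep$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Fix $t,h$ and let $w=d_h^\ps(s_h,a_h)/d_h^\pit(s_h,a_h)$. Assumption~\ref{a:cond} gives the equality below, and Cauchy--Schwarz with Assumption~\ref{a:stat} gives the inequality:
\begin{equation}\label{e:cs}
\E_\ps[\Delta_t(\sh_h,a_h)]=\E_\pit[w\,\Delta_t(\sh_h,a_h)]\le\sqrt C\,\es .
\end{equation}
Since $A^\pit=\Ah+\Delta_t$, Lemma~\ref{l:tel} yields
\[
J(\ps)-J(\pit)\le\sum_{h=1}^H\E_\ps[\Ah(\sh_h,a_h)]+H\sqrt C\,\es+b .
\]
Average over $t$ and apply Assumption~\ref{a:opt}.
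\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:seq}]
Take histories as states, and let both $\Pc$ and $\Ph$ append the action. The model is exact, so $\ep=0$ and Assumption~\ref{a:cond} holds. Proposition~\ref{p:main} applies with $C=C_{\mathsf{seq}}$.
\end{proof}

\subsection{Proof of the Supporting Lemma}\label{s:lemma}

\begin{proof}[Proof of Lemma~\ref{l:tel}]
By \eqref{e:adv} and $\sh_1=s_1$, every rollout of any policy satisfies
\begin{align*}
D&:=\sum_{h=1}^H r(s_h,a_h)-V^\pi(s_1)-\sum_{h=1}^HA^\pi(\sh_h,a_h)\\
&\phantom{:}=\sum_{h=2}^H\Big[r(s_h,a_h)-r(\sh_h,a_h)+V^\pi(\sh_h)-V^\pi\big(\Pc(\sh_{h-1},a_{h-1})\big)\Big].
\end{align*}
Under $\pi$ itself each advantage has mean zero, so
\[
J(\ps)-J(\pi)-\sum_{h=1}^H\E_\ps[A^\pi(\sh_h,a_h)]=\E_\ps[D]-\E_\pi[D].
\]
It remains to show that $\E|D|\le b/2$ under any policy. Let $N$ count the model's mistakes, that is, the steps $2\le h\le H$ with $\sh_h\ne\Pc(\sh_{h-1},a_{h-1})$.

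If $N=0$, then $D=0$. In any case each bracket has absolute value at most $1+(H-1)$, so $|D|\le H^2$. Up to its first mistake, the model receives the queries of a rollout with the exact model, and that rollout is independent of $\Ph$. A union bound over these queries gives $\Pr[N\ge1]\le H\ep$. Hence $\E|D|\le H^3\ep$.

For a fresh model, $\E[N]\le H\ep$. The reward differences total at most $H$ in absolute value and vanish if $N=0$. At most $N$ value differences are nonzero, each of size at most $H$. Hence $|D|\le2HN$ and $\E|D|\le2H^2\ep$.
\end{proof}

The bounds on $\E|D|$ are unchanged for a policy that draws its actions from $s_h$. If $\pi$ does so, then $J(\pi)=\E[V^\pi(s_1)]$, and the last display holds with the term $\E_\pi[D]$ deleted. The proof therefore covers these conventions too.

\section{Additional Results}

The proof above does not depend on this appendix.

\subsection{Assumption~\ref{a:cond} Cannot Be Dropped}\label{s:counter}

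Use the example of Section~\ref{s:example}. Let $\ps$ always play $1$, and let every $\pit$ be uniform. Both policies ignore their input, so it does not matter which state they read. We have
\[
A^\pit(s,a)=a-\tfrac12,\qquad J(\ps)-J(\pit)=\tfrac H2,\qquad C=\overline C=2 .
\]
Choose the estimates
\[
\Ah(s,a)=a-\frac12-\frac{H}{2\ep}\,\mathbb{I}[(s,a)=(z_H,1)].
\]
Under $\ps$, the event $(\sh_H,a_H)=(z_H,1)$ has probability $\ep$, so Assumption~\ref{a:opt} holds with $\eo=0$. Under $\pit$ it has probability $2^{1-H}\ep$, so Assumption~\ref{a:stat} holds with $\es^2=H^22^{-H-1}/\ep$. Assumption~\ref{a:model} holds by construction. With $\ep=2^{-H/3}$, inequality \eqref{e:main} would read
\[
H/2\le(H^2+2H^3)\,2^{-H/3}.
\]
At $H=60$ the left side is $30$ and the right side is below $1/2$.

If all states are required to be reachable, add a third action of reward zero that leads from $c_1$ to $z_2$ and that neither policy plays. The calculation is unaffected.

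\subsection{Proof of Proposition~\ref{p:bdd}}\label{s:bdd}

\begin{proof}
Let bars denote quantities computed with the exact model. Put $\delta=\min\{1,(H-1)\ep\}$ and $q=1-\delta$. Fix a trajectory of the true environment. The probability that a rollout follows it with no model mistake equals its probability under the exact model times the probability that $\Ph$ is right on its $H-1$ transitions. The second factor is at least $q$. Therefore
\[
\E_\pi[f]\ge q\,\overline\E_\pi[f]\qquad\text{for every nonnegative function $f$ of the rollout.}
\]
Let $R$ be the total reward, and evaluate $\Ah$ and $\Delta_t$ at $(\sh_h,a_h)$. Apply this inequality to $H-R$ and $\Ah+B$ under $\ps$, and to $R$ and $\Delta_t^2$ under $\pit$. This gives
\begin{gather*}
J(\ps)-J(\pit)\le q\big(\overline J(\ps)-\overline J(\pit)\big)+\delta H,\\
q\,\overline\E_\ps[\Ah]\le\E_\ps[\Ah]+\delta B,
\qquad q\,\overline\E_\pit[\Delta_t^2]\le\es^2 .
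\end{gather*}
For the exact model, Lemma~\ref{l:tel} has $b=0$ and the change of measure in \eqref{e:cs} is automatic. Hence
\[
\overline J(\ps)-\overline J(\pit)\le\sum_{h=1}^H\Big(\overline\E_\ps[\Ah]+\sqrt{\overline C\;\overline\E_\pit[\Delta_t^2]}\Big).
\]
Combining these inequalities,
\[
J(\ps)-J(\pit)\le\sum_{h=1}^H\E_\ps[\Ah]+H\sqrt{q\overline C}\,\es+(B+1)H\delta .
\]
Average over $t$ and use Assumption~\ref{a:opt}, $q\le1$, and $\delta\le(H-1)\ep$. The final claim follows from $(2H+1)(H-1)\le2H^2$.
\end{proof}

\subsection{The Quadratic Bias Is Necessary}\label{s:tight}

Let $H\ge2$ and $0<\ep\le1/H$. Take two chains $(c_h)$ and $(z_h)$, start at $c_1$, and let both actions advance along the current chain. A fresh model predicts $z_{h+1}$ from $c_h$ with probability $\ep$ and is otherwise exact. The expected number of steps that the estimate spends on the second chain is
\[
m=\sum_{k=0}^{H-1}\big(1-(1-\ep)^k\big)\ge\frac{H(H-1)\ep}{4},
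\]
since $1-e^{-x}\ge x/2$ on $[0,1]$.

Set $r(c_h,a)=am/H$ and $r(z_h,a)=1-a$. Let $\ps$ always play $1$, let every $\pit$ be uniform, and take $\Ah=A^\pit$. Then $\Delta_t=0$, so $\es=0$ and Assumption~\ref{a:cond} holds. Assumption~\ref{a:opt} holds with $\eo=0$, because
\[
\sum_{h=1}^H\E_\ps[\Ah(\sh_h,a_h)]=(H-m)\frac{m}{2H}-\frac m2\le0 .
\]
Yet $J(\ps)-J(\pit)=m/2\ge H(H-1)\ep/8$. The bias for fresh models in Proposition~\ref{p:main} is therefore optimal up to a constant factor.

\end{document}
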